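# On the effective grid size and spectral bias of deep KANs

Claude

*Autonomous unpublished manuscript*

## Abstract

A single Kolmogorov-Arnold Network (KAN) layer learns all frequencies resolved by its spline grid at about the same rate. It has been suggested that deeper KANs behave similarly, and that a fine grid can make them more efficient than multi-layer perceptrons (MLPs).

We examine both suggestions for KANs of finite width, with all layers trained by gradient descent at stable step sizes. Concerning expressiveness, we show that training time limits the usable resolution. After $T$ steps of constant size, the layers beyond the first can be replaced by layers of grid size $O(T)$ at almost no cost in the loss, however fine the grid was. Concerning spectral bias, we determine how many steps a KAN of bounded width needs to fit a random function of frequency $\omega$ in dimension $d\ge2$. The answer is of order $\omega^{2d}$ at depth two, and $\omega^d$, up to a logarithm, at every larger depth. The lower bounds hold for all grid sizes and grid extension schedules, and they involve no kernel approximation.

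## 1 Introduction

KANs (Liu et al., 2024) place a trainable spline on each edge of a network. Their capacity can therefore be increased by refining the spline grid while the width stays fixed. Wang, Siegel, Liu and Hou (2024) gave two arguments that this is an advantage over MLPs. First, their conversion of a KAN into an MLP increases the number of parameters by a factor that grows with the grid size $G$. Second, the least squares Hessian of one KAN layer is well conditioned uniformly in $G$, apart from a few null directions. From this and from experiments, they argued that KANs have little spectral bias. They left a theory of the training of deeper KANs open.

In this article we give such a theory for stable gradient descent. The mechanism is absent from a single layer. Adding a constant to an edge that enters a hidden node translates every spline that leaves the node. A stable step size forces the loss to be insensitive to these translations, so the network cannot rely on fine detail in those splines. A smaller step size permits finer detail, but the splines then take longer to acquire it. The grid size does not enter this trade-off.

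**Our contribution.**

- We prove that, for any target and any input distribution, a KAN trained for $T$ stable steps of constant size has effective grid size $O(T)$ beyond its first layer (Theorem 3.1). For arbitrary stable step sizes, each step raises the Dirichlet energy of an output spline by at most $4$ (Theorem 3.3).
- We deduce lower bounds for random targets of frequency $\omega$, including the Gaussian random fields studied by Wang et al. (2024). A two-layer KAN of width $W\le c\,\omega^{d-1}/\log\omega$ needs $c\,\omega^{2d}/W^3$ steps to make any progress. A KAN of any fixed shape needs $c\,\omega^d/\log\omega$ steps of constant size (Theorem 4.1).
- We show that both exponents are attained, by analyzing the nonlinear training dynamics of explicit networks (Theorem 4.4). Thus a third layer halves the exponent of the spectral bias, and further layers do not reduce it.

## 2 Prior Work

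The spectral bias of MLPs was observed by Rahaman et al. (2019) and Xu et al. (2019). For shallow networks it was analyzed by Hong et al. (2022) and Zhang et al. (2023). For KANs, the closest result is Theorem 4.1 of Wang et al. (2024), which concerns one layer. Zeng et al. (2026) study how correlated inputs affect its conclusion, and Southworth et al. (2026) interpret the B-spline basis as a preconditioner and develop multilevel training. Gao and Tan (2024) and P. Wang et al. (2026) prove convergence for two-layer KANs under assumptions on the tangent kernel. Ni et al. (2026) bound from below the number of coefficients that a deep KAN needs on Sobolev balls, and report that KANs fit random labels poorly. Our bounds concern the number of steps, and they hold with arbitrarily many coefficients.

That stability of gradient descent implies smoothness is known for the minima of MLPs (Mulayoff et al., 2021; Ma and Ying, 2021; Nacson et al., 2023). Those results bound regularity in the input, which the first layer of a KAN does not have to respect. The connection between flatness and compression goes back to Hinton and van Camp (1993) and Hochreiter and Schmidhuber (1997). We make it exact for KANs using subtractive dither (Roberts, 1962). Safran and Lee (2022) obtain iteration lower bounds from the distance that gradient descent can travel, and Kunin et al. (2021) derive constraints on training from symmetries. We use both ideas. Our upper bounds number separated cubes by a sum of univariate functions, as in Kolmogorov (1957).

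## 3 Representation of Trained KANs

### 3.1 The architecture and its training

**KAN architecture.** A KAN of shape $[n_0,\dots,n_L]$, with $n_0=d$ and $n_L=1$, has depth $L$. Each node is the sum of univariate activations applied to the nodes of the preceding layer. As in the spectral bias theorem of Wang et al. (2024), we omit the SiLU term.

Fix a degree $k\ge2$ and let $B$ be the centered cardinal B-spline of degree $k$. It is even and $C^{1,1}$, it is supported on $[-\frac{k+1}2,\frac{k+1}2]$, and $B'<0$ on $(0,\frac{k+1}2)$. Every activation has the form

$$\phi(z)=\sum_{l\in\frac{k+1}{2}+\mathbb Z}c_lB(z/\delta-l),\qquad \delta=4/G,\qquad c_{l+G}=c_l .$$

Thus activations have period $4$. This is our convention for out-of-range values. On a sufficiently fine grid it gives the usual architecture while the node values remain in $[-1,1]$.

Let $(S\phi)(z)=\phi(z+\delta)$. Define the norm and the Dirichlet energy by

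$$\|\phi\|^2=\frac1G\sum_{l\bmod G}c_l^2,\qquad \mathcal D(\phi)=\delta^{-2}\|S\phi-\phi\|^2 .$$

The constant function $1$ has norm $1$, and $S$ is orthogonal. The derivative $\phi'$ is a spline of degree $k-1$ with coefficients $(c_{l+1}-c_l)/\delta$. Jensen's inequality therefore gives

$$\frac14\int_0^4\phi^2\le\|\phi\|^2,\qquad \frac14\int_0^4(\phi')^2\le\mathcal D(\phi).\tag{1}$$

We write $\theta$ for the collection of all activations, $\|\theta\|^2$ for the sum of their squared norms, and $f_\theta$ for the network function.

**Grid extension.** This replaces $G$ by a multiple $qG$ without changing the functions. The new coefficients are convex combinations of the old ones, and each old coefficient has total weight $q$. The same holds for $\phi'$. Hence neither $\|\phi\|$ nor $\mathcal D(\phi)$ increases.

**Stable gradient descent.** For a probability measure $\mu$ and a target $y\in L^2(\mu)$, let $\mathcal L(\theta)=\frac12\|f_\theta-y\|_\mu^2$. Gradients refer to the norm above, so a step of size $\eta$ is an ordinary gradient step on the coefficients with learning rate $G\eta$.

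Fix $\beta\in[1,2)$. We call $\eta>0$ *stable* at $\theta$ if

$$\mathcal L(\theta+v)\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),v\rangle+\frac{\beta}{2\eta}\|v\|^2\quad\text{for }\|v\|\le\delta+\eta\|\nabla\mathcal L(\theta)\|+\sqrt\eta .\tag{2}$$

This is the usual descent inequality. It holds if $\eta\,\lambda_{\max}(\nabla^2\mathcal L)\le\beta$ on the indicated ball. Taking $v$ to be the gradient step gives

$$\mathcal L(\theta-\eta\nabla\mathcal L(\theta))\le\mathcal L(\theta)-(1-\beta/2)\,\eta\|\nabla\mathcal L(\theta)\|^2.\tag{3}$$

In particular, $\sqrt\eta$ is the order of the longest step that stability allows at bounded loss.

A *stable run* of length $T\ge1$ is a sequence $\theta_0,\dots,\theta_T$ with $\eta_t$ stable at $\theta_t$ for $0\le t\le T$. Here $\theta_{t+1}$ is $\theta_t-\eta_t\nabla\mathcal L(\theta_t)$, optionally followed by a grid extension. By (3) and Cauchy-Schwarz, on the final grid,

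$$\|\theta_T-\theta_0\|^2\le\frac{\mathcal L(\theta_0)}{1-\beta/2}\sum_{t<T}\eta_t.\tag{4}$$

Adding a small constant to an output activation in (2) also shows that $\eta_t\le2$.

Fix $K\ge2$. The step sizes are *steady* if $\sum_{t<T}\eta_t\le KT\eta_T$. This includes constant step sizes and, for suitable $K$, decay like $t^{-a}$ with $a<1$.

The initialization is *regular* if $\|f_{\theta_0}\|_\mu\le K$ and every activation beyond the first layer satisfies $|c_l|\le K$ and $|c_{l+1}-c_l|\le K\delta$. Such activations are $K$-Lipschitz. The first layer is otherwise unrestricted.

Constants $c,C>0$ may depend on $d,k,\beta,K$ and, unless stated otherwise, on the shape. They never depend on $G$, $T$ or the frequency.

### 3.2 Reparametrization on a coarse grid

An *$m$-level network* is a KAN in which each hidden node is rounded to the nearest point of a lattice $o+(4/m)\mathbb Z$ before it is passed on. The offset $o$ may depend on the node. In effect, every activation beyond the first layer is a spline of degree zero with grid size $m$.

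**Theorem 3.1.** *Let $L\ge2$, let $\|y\|_\mu\le K$, and let $\theta_0$ be regular. Suppose that $\mathcal L(\theta)\le2K^2$, that $\eta$ is stable at $\theta$, and that $\|\theta-\theta_0\|^2\le\tau\eta$ with $\tau\ge1$. Then for every $\varepsilon\in(0,1)$ and every integer $m\ge C\tau/\varepsilon^3$ there is an $m$-level network $g$, with the same shape and first layer as $\theta$, such that*

$$\tfrac12\|g-y\|_\mu^2\le\mathcal L(\theta)+\varepsilon .$$

*In particular, this holds with $\tau=CT$ at the end of every stable run from $\theta_0$ with steady step sizes.*

A fine grid enlarges the set of functions that a KAN can represent. Theorem 3.1 says that, beyond the first layer, this helps only if the number of steps grows in proportion. The constant is polynomial in the width at fixed depth. The results of Section 4 show that the linear dependence on $T$ is optimal up to a logarithm when $L\ge3$.

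**Remark 3.2.** The first assertion does not refer to an algorithm, and it uses stability only at the final point. It applies with $\tau=O(T^2)$ to any method that reaches such a point in $T$ steps of length $O(\sqrt\eta)$.

For the last layer we have a pointwise-in-time estimate, with no condition on the schedule or the initialization.

**Theorem 3.3.** *Let $L\ge2$. Along any stable run, every activation $\Phi$ of the last layer satisfies*

$$\mathcal D(\Phi_{t+1})\le\mathcal D(\Phi_t)+4 .$$

Starting from a regular initialization, an output spline thus needs order $n^2$ steps to acquire $n$ oscillations of unit amplitude. When $L=1$, a bounded number of steps suffices.

## 4 Spectral Bias

### 4.1 Spectral bias theory for deep KANs

Let $\omega\ge2$ be an integer and put $N=\omega^d$. For $u\in[0,1)^d$, let $\mu_u$ be the uniform measure on

$$X_u=\{(a+u)/\omega:\ a\in\{0,\dots,\omega-1\}^d\}.$$

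A *random problem of frequency $\omega$* consists of a measure $\mu=\int\mu_u\,d\nu(u)$, where $\nu$ is a probability measure, and a jointly measurable random field $y$ satisfying

$$\mathbb E\exp\Big(\sum_{x\in X_u}w_xy(x)\Big)\le e^{\kappa|w|^2/2}\qquad\text{for all }u\text{ and all }w\in\mathbb R^{N}.\tag{5}$$

We use two examples.

- **Gaussian random field.** Here $\mu$ is Lebesgue measure on $[0,1]^d$, and $y$ is centered Gaussian with covariance $\exp(-\omega^2|x-x'|^2/2)$. The row sums of the covariance matrix on $X_u$ are at most $3^d$, so (5) holds with $\kappa=3^d$.
- **Random checkerboard.** Here $\omega$ is even and $\nu$ is uniform on $[1/4,3/4]^d$, so $\mu$ is uniform on $N$ separated cubes. The target is $1$ on a uniformly random half of the cubes and $-1$ on the rest. Generating the labels by a random pairing and independent signs gives (5) with $\kappa=2$.

We say that a run *gains $\varepsilon$* if $\mathcal L(\theta_T)\le\frac12\|y\|_\mu^2-\varepsilon$. This only asks it to improve on the zero function by $\varepsilon$.

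**Theorem 4.1.** *Let $d\ge2$ and $\varepsilon\in(0,1)$. Fix a shape of depth $L\ge2$ and a random problem of frequency $\omega$. Each of the following holds with probability at least $1-\varepsilon$, simultaneously for all stable runs that start from a regular initialization and gain $\varepsilon$. The constants may depend on $\kappa$ and $\varepsilon$.*

*(i) If the shape is $[d,W,1]$ with $W\le c\,\omega^{d-1}/\log\omega$, then*

$$T\ge c\,\omega^{2d}/W^3,$$

*where $c$ does not depend on $W$.*

*(ii) For any shape, if the step sizes are steady and $\omega\ge C$, then*

$$T\ge c\,\omega^d/\log\omega .$$

The grid, its extensions, the step sizes and the initialization may all be chosen with knowledge of the target.

**Remark 4.2.** The theorem is consistent with the experiments of Wang et al. (2024) on one-dimensional waves and on Poisson equations. Their targets there are short sums of products of univariate functions, so the first layer can carry the high frequencies. The bias appears when later layers have to store them.

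**Remark 4.3.** Deterministic targets can also be slow. Let $y=\cos(2\pi\omega x_1x_2)$ on $[0,1]^2$. By Plancherel's theorem, $y$ has correlation at most $\omega^{-1/2}$ with any product of two unimodular univariate functions. Expand the output splines of a $[2,W,1]$ KAN in Fourier series. By (7) below, $f_{\theta_T}$ is then a combination of such products with total absolute weight at most $CW\sqrt T$. Gaining $\varepsilon$ therefore requires $T\ge c\varepsilon^2\omega/W^2$.

### 4.2 Sharpness and the effect of depth

**Theorem 4.4.** *Let $d\ge2$ and consider the checkerboard problem. For the shape $[d,1,\dots,1]$ of depth $L\ge2$ and the grid size $G=4(k+1)\omega^d$, there are a regular initialization and a constant step size, both independent of the labels, for which gradient descent on all layers is stable at every step and*

$$\mathcal L(\theta_T)\le\begin{cases}\frac12\exp(-cT/\omega^{2d}),&L=2,\\[2pt] C(\omega^d/T)^2,&L\ge3.\end{cases}$$

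Together, Theorems 4.1 and 4.4 determine the least number of stable steps of constant size that halve the loss on the random checkerboard. For bounded width, optimized over grids and regular initializations, it is as follows.

| Depth | Lower bound | Upper bound |
|---|---|---|
| $L=2$ | $c\,\omega^{2d}$ | $C\omega^{2d}$ |
| any fixed $L\ge3$ | $c\,\omega^d/\log\omega$ | $C\omega^d$ |

The proof shows why a third layer helps. The middle spline stores the labels with amplitude $O(\delta)$, so its slope stays bounded. The last spline learns a single steep transition that amplifies them. With only two layers, one spline has to contain $N$ steep transitions.

**Remark 4.5.** The tangent kernel does not detect this bias. If the two-layer network of Theorem 4.4 is linearized at its initialization, one gradient step fits every checkerboard exactly.

## 5 Concluding Remarks

Under stable gradient descent, the absence of spectral bias is a property of the first KAN layer. In later layers the usable resolution is limited by the number of steps, and at bounded width the resulting bias has exponent $2d$ or $d$ according to the depth.

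Our model has a fixed grid range and a common grid and step size on all edges. Freezing or rescaling layers changes the problem. Stability is imposed on the ball in (2), not only at its center, and the matching upper bounds use a designed initialization. We do not treat Adam or L-BFGS, the SiLU term, or rapidly decaying step sizes at depth three or more. These cases, and the sharp dependence on the width, remain open.

## A Proofs

### Proof of Theorem 3.1

Let $M$ be the number of hidden nodes, and choose one incoming edge for each. For $b\in\mathbb R^M$, let $\theta+b$ be obtained by adding the constants $b_i$ to the chosen edges. This shifts the $i$-th node by $b_i$, and the perturbation has norm $|b|$.

Put $\sigma_*=\sqrt{\varepsilon\eta/M}$ and $\sigma=\min(\sigma_*,4/m)$. Let $b$ be uniform on $[-\sigma/2,\sigma/2]^M$. Then $|b|\le\sqrt\eta$ and $\mathbb Eb=0$, so (2) gives

$$\mathbb E\,\mathcal L(\theta+b)\le\mathcal L(\theta)+\frac{M\sigma^2}{12\eta}\le\mathcal L(\theta)+\frac\varepsilon{12}.\tag{6}$$

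*Case 1: $\sigma=4/m$.* Round the hidden nodes of $\theta$ using independent offsets that are uniform on $[0,\sigma)$. This defines a random $m$-level network $g$.

Fix an input $x$. Conditionally on the offsets in earlier layers, the unrounded values in a layer are fixed. Their rounding errors are therefore independent and uniform on $[-\sigma/2,\sigma/2]$. The vector of all rounding errors at $x$ thus has the law of $b$, and $g(x)$ has the law of $f_{\theta+b}(x)$. By Fubini's theorem, the expected loss of $g$ is the left side of (6). Some choice of offsets does at least as well.

*Case 2: $\sigma=\sigma_*<4/m$.* Let $\tilde\theta$ have the first layer of $\theta$ and the other layers of $\theta_0$. Pass from $\theta+b$ to $\tilde\theta+b$ by replacing one layer at a time, starting with the last. The layers after the one being replaced have $K$-Lipschitz activations, so

$$|f_{\theta+b}(x)-f_{\tilde\theta+b}(x)|\le C\sum_e|(\phi_e-\phi_e^0)(z_e)|.$$

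The sum runs over edges beyond the first layer. Here $\phi_e$ and $\phi_e^0$ are the activations of $\theta$ and $\theta_0$, and $z_e$ is the input of $e$ in the network $\theta+b$.

Conditionally on the shifts in the layers before its own, $z_e$ is uniform on an interval of length $\sigma\le4$. By (1) and $\eta=M\sigma^2/\varepsilon$,

$$\mathbb E\|f_{\theta+b}-f_{\tilde\theta+b}\|_\mu^2\le\frac C\sigma\|\theta-\theta_0\|^2\le\frac{C\tau\sigma}{\varepsilon}\le\frac{C\tau}{\varepsilon m}.$$

Let $g$ be any $m$-level rounding of $\tilde\theta$. The Lipschitz bounds give $|g-f_{\tilde\theta+b}|\le C/m$. Combining these estimates with (6), we obtain

$$\|g-y\|_\mu\le\sqrt{2\mathcal L(\theta)+\varepsilon/6}+C\sqrt{\tau/(\varepsilon m)} .$$

Since $\mathcal L(\theta)\le2K^2$, squaring proves the claim for $m\ge C\tau/\varepsilon^3$.

The last assertion follows from (4), steadiness, and $\mathcal L(\theta_T)\le\mathcal L(\theta_0)\le2K^2$. ∎

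### Proof of Theorem 3.3

Grid extension does not increase $\mathcal D$, so it suffices to consider a gradient step. Let $g$ be the $\Phi$-component of $\nabla\mathcal L(\theta)$. Let $e$ be the unit vector that adds the constant $1$ to one edge entering the node that feeds $\Phi$, and put $a=\langle\nabla\mathcal L(\theta),e\rangle$.

The output is scalar, so this node feeds no other edge. Consider the perturbation $v$ that adds a spline $\psi$ to $\Phi$ and also moves by $\pm\delta e$. It has the same effect on $f_\theta$ as replacing $\Phi$ by $S^{\pm1}(\Phi+\psi)$. The loss is convex in $\Phi$, so

$$\mathcal L(\theta+v)\ge\mathcal L(\theta)+\langle g,S^{\pm1}(\Phi+\psi)-\Phi\rangle .$$

Set $w_\pm=\eta(S^{\mp1}-I)g$. Comparing with (2) and using $\beta\le2$, we find

$$\langle w_\pm,\Phi+\psi\rangle\le\pm\eta\delta a+\|\psi\|^2+\delta^2\qquad\text{whenever }\|\psi\|\le\eta\|g\|.$$

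The choice $\psi=w_\pm/2$ is allowed, and it gives

$$\langle w_\pm,\Phi\rangle+\tfrac14\|w_\pm\|^2\le\delta^2\pm\eta\delta a .$$

Let $\Delta=S-I$. Then $w_++w_-=-\eta\Delta^*\Delta g$ and $\|w_\pm\|=\eta\|\Delta g\|$. Adding the two inequalities and multiplying by two yields

$$-2\eta\langle\Delta g,\Delta\Phi\rangle+\eta^2\|\Delta g\|^2\le4\delta^2 .$$

The left side equals $\|\Delta(\Phi-\eta g)\|^2-\|\Delta\Phi\|^2$. Dividing by $\delta^2$ completes the proof. ∎

### Proof of Theorem 4.1

We use a standard estimate; compare Hsu et al. (2012).

**Lemma A.1.** *Let $Y=y|_{X_u}\in\mathbb R^N$. If $\mathcal A$ is a finite family of matrices with $0\preceq A\preceq I$ and $\operatorname{tr}A\le r$, then*

$$\mathbb E\max_{A\in\mathcal A}Y^{\mathsf T}AY\le4\kappa(r+\log|\mathcal A|).$$

*Proof.* Let $Z$ be an independent standard Gaussian vector. By (5),

$$\mathbb Ee^{Y^{\mathsf T}AY/(4\kappa)}=\mathbb Ee^{\langle A^{1/2}Z,Y\rangle/\sqrt{2\kappa}}\le\mathbb Ee^{Z^{\mathsf T}AZ/4}=\det(I-A/2)^{-1/2}\le e^{r}.$$

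Sum over $\mathcal A$ and apply Jensen's inequality. ∎

Condition (5) implies $\mathbb E\|y\|_\mu^2\le\kappa$. After enlarging $K$, we may assume $\|y\|_\mu\le K$ outside an event of probability $\varepsilon/2$. Define

$$\Gamma_u(f)=\langle y,f\rangle_{\mu_u}-\tfrac12\|f\|_{\mu_u}^2 .$$

The gain of $f$ is $\int\Gamma_u(f)\,d\nu(u)$. We bound the supremum of $\Gamma_u$, which is an offset complexity in the sense of Liang et al. (2015). In both parts the bound is a continuous function of $Y$ that does not otherwise depend on $u$, so it can be integrated over $u$.

*Part (i).* All constants in this part are independent of $W$. Let $c_1\in(0,1)$ be small, assume $W\le c_1\omega^{d-1}/\log\omega$, and put $T_0=c_1N^2/W^3$. We may assume $T_0\ge1$.

After $T\le T_0$ steps the network is $f=\sum_{j\le W}\Phi_j(h_j)$, with $h_j(x)=\sum_i\phi_{ji}(x_i)$. Theorem 3.3, (4) and $\eta_t\le2$ give

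$$\sum_j\big(\|\Phi_j\|^2+\mathcal D(\Phi_j)\big)\le CWT.\tag{7}$$

On $X_u$, the first layer is described by $dW\omega$ numbers modulo $4$. Round these to multiples of $N^{-4}$. By (1), (7) and Cauchy-Schwarz, this changes $f$ by at most $CW\sqrt{T_0}\,N^{-2}\le C/N$. If $\Gamma_u(f)\ge0$, then $\|f-y\|_{\mu_u}\le\|y\|_{\mu_u}$, so $\Gamma_u$ changes by at most $C(1+\|y\|_{\mu_u})/N$. The number of rounded first layers is at most $\exp(CW\omega\log\omega)$.

Fix one of them. Let $(e_\xi)_{\xi\in\mathbb Z}$ be the real trigonometric basis of period $4$, orthonormal for the normalized measure, so that $|e_\xi|\le\sqrt2$. Write

$$\Phi_j=\sum_\xi w_{j\xi}(1+\xi^2)^{-1/2}e_\xi .$$

By (1) and (7), $|w|^2\le R:=CWT_0$, and we may take $R\ge1$. The vector of values of the rounded network is $\sqrt N\,Uw$, where column $(j,\xi)$ of $U$ has squared norm at most $2/(1+\xi^2)$.

Put $\lambda=\varepsilon/R$ and $A=UU^{\mathsf T}(UU^{\mathsf T}+\lambda I)^{-1}$. Completing the square gives

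$$\frac{\langle Y,Uw\rangle}{\sqrt N}-\frac12|Uw|^2\le\frac\lambda2|w|^2+\frac{Y^{\mathsf T}AY}{2N}\le\frac\varepsilon2+\frac{Y^{\mathsf T}AY}{2N}.$$

To bound the trace, let $q=\lceil\lambda^{-1/2}\rceil$. Use $A\preceq I$ on the span of the columns with $|\xi|\le q$, and $A\preceq UU^{\mathsf T}/\lambda$ on its orthogonal complement. Then

$$\operatorname{tr}A\le W(2q+1)+\frac{4W}{\lambda q}\le CW^{3/2}\sqrt{T_0}=C\sqrt{c_1}\,N .$$

Consequently $\Gamma_u(f)\le\varepsilon/2+V_u$ for all the networks under consideration, where

$$V_u=\max_A\frac{Y^{\mathsf T}AY}{2N}+\frac{C(1+\|y\|_{\mu_u})}N$$

and the maximum runs over rounded first layers. Lemma A.1 gives

$$\mathbb EV_u\le C\big(\sqrt{c_1}+W\omega\log\omega/N\big)\le C\sqrt{c_1}.$$

Choose $c_1$ so that this is at most $\varepsilon^2/4$. By Markov's inequality, $\int V_u\,d\nu<\varepsilon/2$ outside an event of probability $\varepsilon/2$. Off the two exceptional events, no run of length at most $T_0$ gains $\varepsilon$.

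*Part (ii).* We count $m$-level networks on $X_u$ layer by layer, following the method of Baum and Haussler (1989).

Modulo $4$, a rounded node has $m$ states. After rescaling and absorbing the offset, its state is

$$\Big\lfloor\sum_et_e\Big\rfloor\bmod m,$$

where $e$ runs over the incoming edges. Each $t_e$ is read from a table, indexed by the state of the source node or, in the first layer, by one of the $\omega$ values of an input coordinate. The entries may be reduced to $[0,m)$, and there are at most $C(\omega+m)$ of them for each node.

Suppose the states of the previous layer are given at all $N$ points. The states of the node are then determined by comparing $N$ linear forms in its table entries with at most $Cm$ integers. Any $H$ affine threshold conditions on $\mathbb R^n$ have at most $(H+1)^n$ joint outcomes. Multiplying over the nodes, the number of possible state assignments on $X_u$ is at most

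$$\exp\big(C(\omega+m)\log(Nm)\big).$$

For each assignment, the vector of outputs lies in a subspace of dimension at most $Cm$. If $A$ is the orthogonal projection onto this subspace, then $\Gamma_u\le Y^{\mathsf T}AY/(2N)$. By Lemma A.1, the gains of all $m$-level networks are bounded by a nonnegative random variable with mean at most

$$C(\omega+m)\log(Nm)/N .$$

Take $m=\lfloor c_1N/\log\omega\rfloor$. Since $d\ge2$, this mean is at most $\varepsilon^2/4$ for small $c_1$ and large $\omega$. Outside an event of probability $\varepsilon/2$, every $m$-level network therefore gains less than $\varepsilon/2$.

If a run with $T\le cN/\log\omega$ gained $\varepsilon$, with $c$ small enough, then Theorem 3.1 with tolerance $\varepsilon/2$ would give an $m$-level network that gains $\varepsilon/2$. This is a contradiction. ∎

### Proof of Theorem 4.4

**The first layer.** We have $\delta=1/((k+1)N)$. Let the $i$-th activation of the first layer equal $a\omega^{i-1}/N$ on the interval $[(a+\frac14)/\omega,(a+\frac34)/\omega]$, for $0\le a<\omega$. Such a spline exists. Indeed, the gaps between these intervals have length $1/(2\omega)\ge(k+1)\delta$, so no B-spline is nonzero on two of them.

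The first hidden node $h$ then takes the value $j/N$ on the $j$-th cube, for $0\le j<N$. Let $y_j$ be the label of that cube.

The remaining activations are described on one period. Let

$$P(z,z')=\sum_lB(z-l)B(z'-l).$$

If an edge has input $z(x)$, and $r(x)$ is the derivative of $\frac12(f_\theta(x)-y(x))^2$ with respect to its output, then its gradient is the spline

$$G\int r(x)\,P(\cdot/\delta,z(x)/\delta)\,d\mu(x).\tag{8}$$

For an integer $n$, the function $P(\cdot,n)$ is symmetric about $n$ and supported on $[n-k,n+k]$. Hence the spline

$$\chi(z)=\frac1{P(0,0)}\sum_jy_jP(z/\delta,(k+1)j)$$

has bounded coefficients and satisfies

$$\chi(j/N)=y_j,\qquad\chi'(j/N)=0.\tag{9}$$

Put $\gamma=GP(0,0)/N=4(k+1)P(0,0)$. We use the step size $\eta=\alpha\delta^2$, with $\alpha$ a small constant.

**Lemma A.2.** *Consider a network of shape $[d,1,\dots,1]$ with this first layer. Suppose that each edge strictly between the first and last layers has input $h$ and coefficient differences at most $C_1\delta$. Suppose also that the last activation has coefficients bounded by $C_1$. Then (2) holds with $\beta=1$ for all $\alpha\le\alpha_0(C_1,d,k,L)$.*

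*Proof.* Let $\|v\|\le3\delta$. Let $q$ be the largest absolute coefficient of $v$ on the last edge, so that $q\le\sqrt G\|v\|\le C$. For every other edge $e$, let $m_e(x)$ be the largest absolute coefficient of $v$ whose B-spline has support within distance $\delta$ of the unperturbed input of $e$ at $x$.

The input of such an edge lies in any interval of length $\delta$ with probability at most $C/G$. Hence $\int m_e^2\,d\mu\le C\|v\|^2$. The function $s(x)=q+\delta^{-1}\sum_em_e(x)$ therefore satisfies

$$\int s^2\,d\mu\le C\|v\|^2/\delta^2.\tag{10}$$

Fix $x$ and let $\ell(t)=\frac12(f_{\theta+tv}(x)-y(x))^2$ for $t\in[0,1]$. Suppose first that $s=s(x)$ is at most a small constant $c_0$. We claim that every hidden node $z(t)$ satisfies

$$|\dot z|\le C\delta s,\qquad|\ddot z|\le C\delta s^2,$$

where bounds on second derivatives are understood as Lipschitz bounds on first derivatives. In particular, each node stays within $\delta$ of its unperturbed value.

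The claim is clear for the first hidden node. Each later one is $\phi(z)+t\psi(z)$, where $z$ is the preceding node and $\psi$ is a component of $v$. On the range of $z$ we have

$$|\phi'|\le C,\quad|\phi''|\le C/\delta,\quad|\psi|\le\delta s,\quad|\psi'|\le Cs,\quad|\psi''|\le Cs/\delta .$$

The chain rule proves the claim by induction.

For $i=0,1,2$, the $i$-th derivatives of the last activation and of its perturbation are bounded by $C\delta^{-i}$ and $Cs\delta^{-i}$ respectively. It follows that $|\dot\ell|\le Cs$ and $|\ddot\ell|\le Cs^2$. Thus

$$|\ell(1)-\ell(0)-\dot\ell(0)|\le Cs^2.\tag{11}$$

By homogeneity in $v$, the bound $|\dot\ell(0)|\le Cs$ holds for every $s$. Both $\ell(0)$ and $\ell(1)$ are bounded, since $q\le C$. So (11) also holds when $s>c_0$.

Integrating and using (10), we obtain $\|\nabla\mathcal L\|\le C/\delta$ and a Taylor remainder of at most $C\|v\|^2/\delta^2$. For small $\alpha$, this remainder is at most $\|v\|^2/(2\eta)$, and the radius in (2) is at most $3\delta$. ∎

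**Depth two.** Initialize the last activation at zero. Suppose that at time $t$ it equals $(1-p_t)\chi$ and that the first layer is unchanged. This holds initially with $p_0=1$.

By (9), the first layer has zero gradient. By (8), the last activation has gradient $-\gamma p_t\chi$. The assumed form is therefore preserved, with

$$p_{t+1}=(1-\alpha\gamma\delta^2)p_t .$$

For small $\alpha$ we have $p_t\in[0,1]$, and Lemma A.2 applies at every step. Since $\mathcal L(\theta_t)=p_t^2/2$, this proves the case $L=2$. The same computation with step size $1/\gamma$ proves Remark 4.5.

**Depth at least three: the reduced dynamics.** For each B-spline index $l>0$, put

$$O_l(z)=B(z-l)-B(z+l).$$

Let $l_0\in\{\frac12,1\}$ be the smallest positive index. Initialize the last activation as $F_0(z/\delta)$ with $F_0=\delta O_{l_0}$, and the activation before it at zero.

For the other $L-3$ intermediate activations, let $c_l$ be the value at $l\delta$ of the triangular wave of period $4$ that equals $z$ on $[-\frac12,\frac32]$. These activations are the identity on $[0,1]$. The initialization is regular with $K=2$, and $f_{\theta_0}=0$.

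Suppose that at time $t$ the last two activations are $\delta\zeta_t\chi$ and $F_t(\cdot/\delta)$, with $F_t$ odd, and that all earlier layers are unchanged. Then $f_{\theta_t}=F_t(\zeta_t)\,y$ on the cubes. Hence

$$\mathcal L(\theta_t)=p_t^2/2,\qquad p_t=1-F_t(\zeta_t).$$

The earlier layers have zero gradient by (9). Since the labels are balanced, (8) shows that the assumed form is preserved, with $\zeta_0=0$ and

$$\zeta_{t+1}=\zeta_t+\alpha\gamma p_tF_t'(\zeta_t),\qquad F_{t+1}=F_t+2\alpha\delta p_t\,Q(\cdot,\zeta_t).\tag{12}$$

Here

$$Q(z,\zeta)=P(z,\zeta)-P(z,-\zeta)=\sum_{l>0}O_l(z)O_l(\zeta).$$

**Sign conditions.** Since $B$ is even and unimodal, $O_l$ is odd, nonnegative on $[0,\infty)$, and nondecreasing on $[0,\frac12]$. Moreover $O_{l_0}'\ge c$ on $[0,\frac12]$, because $z+l_0$ then lies in a compact subset of $(0,\frac{k+1}2)$. We also have $O_{l_0}'(k)=B'(k-l_0)\le0$.

Translation by the integer $k$ gives

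$$\partial_1P(k,\zeta)=\sum_{l>0}B'(-l)\,O_l(\zeta-k).$$

This is nonpositive for $\zeta\le k$. It vanishes for $\zeta\le0$, since only indices $l\le\frac{k-1}2$ contribute. Hence $\partial_1Q(k,\zeta)\le0$ for $\zeta\in[0,k]$.

By (12), if $\zeta_s\in[0,k]$ and $p_s\ge0$ for all $s<t$, then

$$F_t'\ge c\delta\ \text{ on }[0,\tfrac12],\qquad F_t'(k)\le0,\tag{13}$$

where $c$ depends only on $k$.

**Convergence.** We prove by induction that

$$\zeta_t\in[0,k],\qquad p_t\in[0,1],\qquad\alpha\delta\sum_{s<t}p_s\le C_0,\tag{14}$$

with a constant $C_0$ that depends only on $k$ and is specified below. These statements hold at $t=0$. Assume them up to time $t$.

By (12), the coefficients of $F_t$ are bounded by $1+2C_0$. We choose $\alpha$ small in terms of $C_0,d,k,L$, so that the following three statements hold.

- Lemma A.2 applies, and so $|p_{t+1}|\le p_t$.
- By (12), $|p_{t+1}-p_t|\le C\alpha p_t\le p_t$, and so $p_{t+1}\ge0$.
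- The map $z\mapsto z+\alpha\gamma p_tF_t'(z)$ is nondecreasing. By (13), it maps each of $[0,k]$ and $[\frac12,k]$ into itself.

It remains to bound the sum in (14). By the last statement, the times $s\le t$ with $\zeta_s<\frac12$ form an initial segment. At these times, (12) and (13) give

$$\zeta_{s+1}-\zeta_s\ge c\,\alpha\delta p_s .$$

These increments sum to at most $k$.

At the remaining times $\zeta_s\in[\frac12,k]$. B-splines reproduce linear functions, so $\sum_{l>0}l\,O_l(\zeta_s)=\zeta_s\ge\frac12$. Only indices $l\le2k$ contribute, and hence $\sum_{l>0}O_l(\zeta_s)^2\ge c$. The gradient of the last activation therefore has squared norm at least $cGp_s^2$. Applying (3) with $\beta=1$ gives $p_{s+1}^2\le(1-c\alpha\delta)p_s^2$, and thus

$$p_s-p_{s+1}\ge c\,\alpha\delta p_s .$$

These decrements sum to at most $1$.

In both estimates $c$ depends only on $k$. Adding them proves (14) at time $t+1$ with $C_0=(k+1)/c$, which closes the induction.

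Every step is therefore stable. Since $p_t$ is nonincreasing, (14) yields

$$p_T\le\frac{C_0}{\alpha\delta T}\le\frac{CN}T .$$

Hence $\mathcal L(\theta_T)\le C(\omega^d/T)^2$. ∎
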